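# A SHORT CONVERGENCE PROOF FOR MULTIGRID METHODS FOR NONSYMMETRIC, DIAGONALLY DOMINANT VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of J.P. Zeng (1993). For a discrete obstacle problem with a positive definite, strictly or irreducibly diagonally dominant matrix, the two-grid method converges from every starting vector, provided that enough PJOR or PSOR sweeps are made with $0<\omega<2/[1+\rho(|B|)]$, where $B$ is the Jacobi matrix. A sign argument bounds the coarse correction directly and replaces the perturbation analysis of the original proof. The multigrid version follows when each intermediate grid either satisfies the same hypothesis or uses a bounded number of sweeps. An example shows that this proviso cannot simply be omitted.

## §1. The Multigrid Algorithm

An elliptic obstacle problem, once discretized, becomes the complementarity problem

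$$\mathrm{LCP}(A,b,c):\qquad u\ge c,\quad Au\ge b,\quad (u-c)^T(Au-b)=0 . \tag{1.1}$$

The $n\times n$ matrix $A$ need not be symmetric. With $\|\cdot\|$ the Euclidean norm, we assume that

$$x^TAx\ge\alpha\|x\|^2\quad\text{for all }x\in R^n,\qquad \alpha>0. \tag{1.2}$$

Under (1.2), problem (1.1) has exactly one solution $u^*$ for every $b$ and $c$ [4, Theorem 3.1.6]. This fact is needed to define the algorithm, and it is the only result we quote beyond elementary linear algebra.

For $\omega>0$ put

$$T_i(x)=\max\{c_i,\ x_i-\omega(Ax-b)_i/a_{ii}\}.$$

A PJOR sweep makes the updates $x_i\leftarrow T_i(x)$, $i=1,\dots,n$, simultaneously. A PSOR sweep makes them one after another.

Let the prolongation $P=(p_{ik})$ be nonnegative with trivial kernel, and put $S_k=\{i:p_{ik}>0\}$. The *defect problem* at a vector $u$ is $\mathrm{LCP}(A_H,b_H,c_H)$, where

$$A_H=P^TAP,\qquad b_H=P^T(b-Au),\qquad (c_H)_k=\max_{i\in S_k}(c_i-u_i). \tag{1.3}$$

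The matrix $A_H$ is again positive definite, so this problem has a unique solution $v$. One cycle of the two-grid method (TWG) has three steps:

(1) make $\nu_1\ge0$ sweeps, and call the result $u$;

(2) solve the defect problem at $u$, and replace $u$ by $u+\bar Pv$;

(3) make $\nu_2\ge0$ sweeps.

We write $\nu=\nu_1+\nu_2$. Normally $\bar P=P$, but both symbols occur in [1], so we allow $\bar P$ to be any fixed matrix of the same size.

The multigrid method (MGM) has levels $m=0,\dots,l$, with $A_l=A$ and $A_{m-1}=P_m^TA_mP_m$, where each pair $P_m,\bar P_m$ is as above. A cycle on level $0$ is an exact solve. A cycle on level $m\ge1$ consists of (1)–(3), with $v$ replaced by the result $\tilde v$ of $\gamma$ cycles on level $m-1$ started from zero. Here $\gamma\ge1$ is fixed. Each level may have its own fixed relaxation parameter and its own total number $\nu^{(m)}$ of sweeps, and $\nu=\nu^{(l)}$.

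The coarse obstacle in (1.3) is due to Mandel [2]. For symmetric $A$ one can argue by energy decrease; see [2], [6] and the recent sharp estimates in [7]. No such energy is available here. The nonsymmetric algorithm is attributed in [1] to Wang and Zeng [3], and the theorems of §3 correspond to Zeng's theorems with the same numbers in [1].

Zeng's proof, the only earlier one we know of, sets up a second defect problem at $u^*$ and identifies its solution. It then estimates the distance between the two coarse obstacles and derives a perturbation bound for the two coarse inequalities. It also needs separate majorant matrices for PJOR and PSOR, and a comparison of their spectral radii. None of these steps is used below. One coordinate estimate covers both smoothers, and the sign inequality (3.2) covers the coarse grid. We have not found (3.2) in the literature. The other tools are standard and are credited where they appear.

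## §2. The Convergence of PJOR and PSOR

Let $D$ be the diagonal of $A$, which is positive by (1.2). Let $B=I-D^{-1}A$ and $|B|=(|b_{ij}|)$. Zeng's hypothesis is:

**(H)** $A$ is strictly diagonally dominant, or irreducible and weakly diagonally dominant, and $0<\omega<2/[1+\rho(|B|)]$.

As usual, weak dominance includes strict inequality in at least one row.

For a vector $w>0$ write $\|x\|_w=\max_i|x_i|/w_i$. Convergence of projected relaxation for nonsymmetric matrices goes back to Ahn [5]. Weighted maximum norms are a familiar tool for such iterations [8], and the proof below that $\rho(|B|)<1$ is the classical one [9].

**Lemma 2.1.** *For every $\omega>0$ there are $w>0$ and $q>0$, depending only on $A$ and $\omega$, such that*

$$|T_i(x)-u_i^*|\le q\,w_i\,\|x-u^*\|_w\qquad\text{for all }x\text{ and }i. \tag{2.1}$$

*Under* (H) *one can take $q<1$. A* PJOR *or* PSOR *sweep then multiplies $\|x-u^*\|_w$ by at most $q$.*

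*Proof.* Choose $\theta>\rho(|B|)$ and put $w=\sum_{j\ge0}\theta^{-j}|B|^j\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$. Then $w>0$ and $|B|w\le\theta w$. By (1.1), $T_i(u^*)=u_i^*$. Since $t\mapsto\max\{c_i,t\}$ does not increase distances,

$$|T_i(x)-u_i^*|\le|1-\omega|\,|x_i-u_i^*|+\omega\sum_j|b_{ij}|\,|x_j-u_j^*|.$$

This gives (2.1) with $q=|1-\omega|+\omega\theta$.

Now assume (H). Suppose that $|B|y=\lambda y$ with $|\lambda|\ge1$ and $\max_j|y_j|=1$. Whenever $|y_i|=1$ we have $1\le\sum_j|b_{ij}||y_j|\le\sum_j|b_{ij}|\le1$. So row $i$ is not strictly dominant, and $|y_j|=1$ for all $j$ with $a_{ij}\ne0$. If $A$ is irreducible, this spreads to every row. Either form of (H) is contradicted, so $\rho(|B|)<1$. We may therefore choose $\theta<\min\{1,2/\omega-1\}$, which gives $q<1$.

By (2.1), no update then increases $\|x-u^*\|_w$. So in either kind of sweep, the error of the updated component $i$ is at most $qw_i$ times the error norm at the start of the sweep. ∎

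## §3. The Convergence of TWG and MGM

The next lemma needs neither diagonal dominance nor $u\ge c$. Let $\mu$ be the largest number of sets $S_k$ that contain a common index.

**Lemma 3.1.** *For every $u\in R^n$, the solution $v$ of the defect problem at $u$ satisfies*

$$\|u+Pv-u^*\|\le\frac{\|A\|}{\alpha}\bigl(1+\sqrt\mu\,\|P\|\bigr)\,\|u-u^*\|. \tag{3.1}$$

*Hence $\|v\|\le C\|u-u^*\|$, with $C$ depending only on $A$ and $P$.*

*Proof.* Put

$$e=u-u^*,\quad z=e+Pv,\quad s=P^TAz,\quad r=Au^*-b\ge0,\quad \delta_k=\max_{i\in S_k}|e_i|.$$

The coarse residual is $A_Hv-b_H=s+P^Tr\ge0$. We claim that

$$v_ks_k\le\delta_k|s_k|\qquad\text{for every }k. \tag{3.2}$$

This is clear if $|v_k|\le\delta_k$. In the two remaining cases $v_ks_k\le0$:

- If $v_k>\delta_k$, then $u_i+v_k>u_i^*\ge c_i$ for all $i\in S_k$. So $v_k>(c_H)_k$, the $k$-th coarse residual vanishes, and $s_k=-(P^Tr)_k\le0$.
- If $v_k<-\delta_k$, then $u_i^*>u_i+v_k\ge c_i$ for all $i\in S_k$. So $r$ vanishes on $S_k$, and $s_k=(s+P^Tr)_k\ge0$.

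Now sum (3.2) and use $\|\delta\|\le\sqrt\mu\,\|e\|$. As in Céa's lemma,

$$\alpha\|z\|^2\le z^TAz=e^TAz+v^Ts\le\bigl(1+\sqrt\mu\,\|P\|\bigr)\|e\|\,\|A\|\,\|z\|.$$

This proves (3.1). The bound on $v$ follows because $Pv=z-e$ and $P$ has trivial kernel. ∎

**Theorem 3.1.** *Assume* (1.2) *and* (H), *and take $w$ and $q<1$ from Lemma* 2.1. *There is a constant $K$, independent of $b,c,\nu_1,\nu_2$, such that every cycle of* TWG *with* PJOR *or* PSOR *satisfies*

$$\|u^{\rm new}-u^*\|_w\le Kq^{\nu}\,\|u^{\rm old}-u^*\|_w. \tag{3.3}$$

*So for all sufficiently large $\nu$,* TWG *converges linearly to $u^*$ from every starting vector.*

*Proof.* By Lemma 2.1, steps (1) and (3) multiply the error norm by at most $q^{\nu_1}$ and $q^{\nu_2}$. By Lemma 3.1 and the equivalence of norms, step (2) satisfies $\|u+\bar Pv-u^*\|_w\le K\|u-u^*\|_w$, with $K$ depending only on $A,P,\bar P,w$. ∎

This completes the proof of the main theorem. As in [1], the required $\nu$ may depend on the grid.

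The same two lemmas give the remaining convergence theorems of [1, §3]. To pass to many grids we use the usual recursion over the levels [10].

**Theorem 3.2.** *Assume* (1.2) *and* (H) *on the finest level. On each level $0<m<l$, assume either that* (H) *holds or that $\nu^{(m)}$ stays bounded as $\nu$ grows. Then* MGM *satisfies* (3.3) *with a constant $K$ independent of $b,c,\nu$. So for all sufficiently large $\nu$ it converges linearly to $u^*$ from every starting vector.*

*Proof.* Every $A_m$ is positive definite. Give each level $m\ge1$ the norm and the constant $q_m$ of Lemma 2.1, and give level $0$ any norm. A sweep on level $m$ multiplies the error norm by at most a constant $\sigma_m$. Under (H) we take $\sigma_m=q_m<1$. Otherwise (2.1) allows $\sigma_m=\max\{1,q_m\}^{n_m}$, where $n_m$ is the number of unknowns.

Suppose that a cycle on level $m-1$ multiplies the error norm by at most $\kappa_{m-1}$, for all right-hand sides, obstacles and starting vectors. On level $0$ this holds with $\kappa_0=0$. The coarse iteration starts from zero, so the norm of $\tilde v$ is at most $1+\kappa_{m-1}^\gamma$ times that of $v$. By Lemma 3.1, the same statement then holds on level $m$ with

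$$\kappa_m=\sigma_m^{\nu^{(m)}}\bigl[1+C_m(1+\kappa_{m-1}^\gamma)\bigr],$$

where $C_m$ depends only on the matrices and the norms. For $0<m<l$ the first factor is bounded independently of $\nu$. Hence so is $\kappa_{l-1}$, and $\kappa_l\le Kq^\nu$. ∎

In particular, for any fixed choice of the coarse iteration, (H) is needed on the finest level only.

*Remark 3.1.* Theorem 3.2 of [1] assumes (H) on the finest level and leaves the coarse iteration unspecified. Its printed conclusion names TWG, although the context is MGM. If it is read with the same growing $\nu$ on all levels and no further hypothesis, it is false.

To see this, take $l=2$, $\gamma=1$, $A_2=I_4$, $b=0$ and $c=-\mathbf 1$, so that $u^*=0$. Use $\nu\ge1$ PJOR sweeps with $\omega=5/3$ on both levels $1$ and $2$, and let

$$\bar P_2=P_2=\begin{pmatrix}2/3&1/3&0\\1/3&2/3&0\\0&0&1\\0&0&1\end{pmatrix},\qquad \bar P_1=P_1=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad A_1=\begin{pmatrix}5/9&4/9&0\\4/9&5/9&0\\0&0&2\end{pmatrix}.$$

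Then (H) holds on level $2$. A fine sweep acts on vectors $(t,t,0,0)^T$ by $\varphi(t)=\max\{-1,-2t/3\}$. At such a vector the defect problem has

$$b_H=-(t,t,0)^T,\qquad c_H=-(1+t,1+t,1)^T.$$

Its iterates have the form $(y,y,0)^T$, and the correction from level $0$ vanishes. A sweep on level $1$ acts on $\tau=t+y$ by $\psi(\tau)=\max\{-1,-2\tau\}$.

A full cycle therefore acts on $t$ by $F=\varphi^{\nu_2}\circ\psi^{\nu}\circ\varphi^{\nu_1}$. This map vanishes only at $0$, and $F(t)=(4/3)^\nu t$ near $0$. So no orbit with $t\ne0$ tends to $0$, however large $\nu$ is.

We finally consider the injective extension of [1], which we take to be the transpose of restriction by injection. Thus $P$ extends a vector by zero from a subset $J$ of the fine nodes.

**Theorem 3.3.** *Assume* (1.2) *and* (H), *and let $\bar P=P$ be extension by zero. Then* (3.3) *holds with $K=1$, so* TWG *converges for every $\nu\ge1$. The same is true if $v$ is replaced by the result of any number of* PJOR *or* PSOR *sweeps for the defect problem, started from zero and using the same $\omega$.*

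*Proof.* Let the coarse node $k$ be the fine node $i\in J$. For a coarse vector $y$ put $x=u+Py$. By (1.3),

$$(y-c_H)_k=(x-c)_i,\qquad(A_Hy-b_H)_k=(Ax-b)_i,\qquad(A_H)_{kk}=a_{ii}.$$

So a coarse update of $y_k$ is exactly the fine update $x_i\leftarrow T_i(x)$. By (2.1), coarse sweeps do not increase $\|x-u^*\|_w$.

For the exact solution $y=v$, the same identities give $x_i=T_i(x)$ on $J$, while $x_i=u_i$ off $J$. Hence

$$\|x-u^*\|_w\le\max\{q\|x-u^*\|_w,\ \|u-u^*\|_w\},$$

and $q<1$ forces $\|x-u^*\|_w\le\|u-u^*\|_w$. In both cases step (2) does not increase the error norm, and steps (1) and (3) supply the factor $q^\nu$. ∎

The last assertion of Theorem 3.3 is Corollary 3.1 of [1].

*Remark 3.2.* Formula (1.10) of [1] takes the maximum over $p_{ik}\ge0$, whereas §3 there uses $p_{ik}>0$, as we do. Lemma 3.1 and Theorems 3.1 and 3.2 hold under either convention, since their proofs only need $S_k$ to contain the support of the $k$-th column of $P$.

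## References

[1] J.P. Zeng, The convergence of multigrid methods for nonsymmetric elliptic variational inequalities, *J. Comput. Math.*, **11** (1993), 73–76.

[2] J. Mandel, A multilevel iterative method for symmetric, positive definite linear complementarity problems, *Appl. Math. Optim.*, **11** (1984), 77–95.

[3] J.X. Wang and J.P. Zeng, Multigrid method for nonsymmetric elliptic variational problems (1988), as cited in [1].

[4] R.W. Cottle, J.S. Pang and R.E. Stone, The Linear Complementarity Problem, Academic Press, 1992.

[5] B.H. Ahn, Solution of nonsymmetric linear complementarity problems by iterative methods, *J. Optim. Theory Appl.*, **33** (1981), 175–185.

[6] C. Gräser and R. Kornhuber, Multigrid methods for obstacle problems, *J. Comput. Math.*, **27** (2009), 1–44.

[7] J. Park, A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization, arXiv:2612.49630.

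[8] J.P. Zeng, D.H. Li and M. Fukushima, Weighted max-norm estimate of additive Schwarz iteration scheme for solving linear complementarity problems, Technical Report 99014, Department of Applied Mathematics and Physics, Kyoto University, 1999.

[9] R.S. Varga, Matrix Iterative Analysis, Prentice-Hall, 1962.

[10] W. Hackbusch, Multi-Grid Methods and Applications, Springer, 1985.
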